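# Adjacency Growth and the Communication Cost of Hierarchical Control in Stochastic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In goal-conditioned hierarchical reinforcement learning (HRL), a high-level policy that knows the task instructs a low-level policy that does not. In a deterministic Markov decision process (MDP), one adjacent subgoal can specify $k$ steps of optimal behavior. We ask how much instruction is needed in a stochastic MDP. We assume known dynamics, at most $N$ actions, and at most $N$ subgoals in the $k$-step adjacent region. Tasks reward the state reached after $k$ steps and are *$\sigma$-stable*: the optimal value varies by at most $\sigma$ among the outcomes of one action and among the states of one subgoal. The noise need not be reversible.

Let the high level send $B=k^\beta$ bits in expectation, with $0<\beta<1$ fixed. If $\log N=o(\log^2k)$, then one low-level policy, driven by small sets of adjacent subgoals and occasional primitive actions, loses at most $\sigma k^{1+o(1)}/\sqrt B$ against the optimal flat policy on every such task. For $N\ge k^{15}$, no hierarchy has a better worst-case exponent. If instead $\log N/\log^2k\to\infty$, the worst-case loss of every hierarchy is at least $\sigma k^{1-o(1)}$. Thus the benefit of hierarchy has a threshold at quasi-polynomial growth of the adjacent region.

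## 1 Introduction

Hierarchical agents divide control between a high level, which decides what should happen, and a reusable low level, which makes it happen [2, 3]. The division is useful only if the instructions are much shorter than the behavior they produce.

Zhang et al. [1] identified a structural reason for short instructions. In $k$ steps an agent can only reach the *$k$-step adjacent region* of its current state. In a deterministic MDP, choosing subgoals from this region preserves optimality, so a region of size $N$ calls for about $\log N$ bits per $k$ steps. For stochastic MDPs, their bound is proportional to $k$ times a transition mismatch rate. It also compares two subgoal hierarchies with each other, which leaves open whether either is close to an optimal flat policy.

This raises the question of whether a small adjacent region guarantees a small, nearly lossless high-level action space under noise. One random transition can put a subgoal permanently out of reach while doing no harm to the task. The low level then needs information about the task that it was never given. Describing the whole task takes about $N$ numbers, and dictating every action takes $k$ messages.

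We answer the question for tasks that reward the end of the $k$-step block and whose optimal values are stable in the sense above. Our high level sends a *set* of valuable subgoals, and the low level keeps at least one of them adjacent for as long as it can. If no small set can be kept adjacent for long, then the noise is quickly eliminating candidate subgoals. In a small adjacent region this can happen only a few times.

Our contributions, all for known dynamics and $\sigma$-stable tasks, are as follows.

- **A loss bound whose exponent does not depend on dimension.** Suppose $\log N=o(\log^2k)$ and there are at most $N$ actions. Then $Bk^{o(1)}$ expected bits give loss at most $\sigma k^{1+o(1)}/\sqrt B$ against the optimal flat policy (Theorem 1). This covers $N=k^d$ for every fixed $d$. It needs no reversibility, no bound on a mismatch rate, and no invertible goal map.
- **A matching lower bound for all hierarchies.** For large $k$ and $1\le B\le k/128$, an MDP with at most $k^{15}$ states forces loss $\Omega(\sigma k/\sqrt B)$ on some task, whatever the messages mean (Theorem 2).
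- **A growth threshold.** When $\log N/\log^2k\to\infty$, there are MDPs in which $k^\beta$ bits leave loss at least $\sigma k^{1-o(1)}$, for any fixed $\beta<1$ (Theorem 3). In deterministic MDPs, by contrast, quasi-polynomial growth needs only polylogarithmically many bits.

Section 2 fixes notation and Section 3 states the results. Section 4 builds the hierarchy, and Section 5 builds the hard environments. Sections 6 and 7 discuss earlier work and limitations. Proofs are in Appendix A.

## 2 Preliminaries

An environment consists of finite state and action sets $\mathcal S$ and $\mathcal A$, a transition kernel $P$, and a goal map $\varphi:\mathcal S\to\mathcal G$. The map need not be injective. Fix a start state $s_0$ and a block length $k\ge4$. We write $\log$ for the base-2 logarithm.

Following [1], the *maximal $k$-step adjacent region* $\mathcal G_{\rm AM}(s_0,k)$ consists of the subgoals $\varphi(s)$ such that some policy reaches $s$ within $k$ steps with positive probability. Throughout,
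$$N\ge|\mathcal G_{\rm AM}(s_0,k)|,\qquad n:=(k+1)N .$$

A *timed state* is a pair $x=(s,t)$, with $0\le t\le k$, that can be reached from $x_0=(s_0,0)$. Its *timed subgoal* is $\varphi(x)=(\varphi(s),t)$. There are at most $n$ timed subgoals. We write $t(x)$ and $t(g)$ for the time coordinate, and $X_t$ for the timed state at time $t$.

A *task* is a reward $f:\mathcal S\to\mathbb R$ received at time $k$. Its optimal value satisfies
$$V(s,k)=f(s),\qquad V(x)=\max_a\sum_{x'}P(x'\mid x,a)V(x').$$
This is the problem posed by one high-level step under Assumption 1 of [1]. There the block reward $\tilde r(s,s')$ depends only on the endpoints, and $f$ is that reward plus the discounted continuation value.

The *gap* of an action is
$$\Delta(x,a):=V(x)-\sum_{x'}P(x'\mid x,a)V(x')\ge0 .$$
The *waste* of a trajectory segment is the sum of its gaps. For any policy started at $z$ and any stopping time $T\le k$,
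$$V(z)-V(X_T)=\text{waste}-Z_T, \tag{1}$$
where $Z$ is the martingale with increments $V(X_{t+1})-\mathbb E[V(X_{t+1})\mid X_t,a_t]$. In particular, the *loss* $V(x_0)-\mathbb E f(s_k)$ of a policy equals its expected waste.

## 3 Formulation and Theoretical Analysis

To compare subgoals with options, latent skills and other high-level actions, we leave the meaning of an instruction unrestricted.

**Definition 1 (Hierarchy).** A *high-level policy* knows the task and observes the history. Before each step it either sends a nonempty binary string or stays silent. A *low-level policy* chooses actions from the history and the messages received. It may depend on the environment, $s_0$ and $k$, but not on the task. Both levels may use private and shared randomness. The *cost* is the expected total number of bits sent.

The timing of messages is free. Charging for it would add $O(\log k)$ bits per message and would not affect our exponents.

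**Definition 2 (Stable task).** For $\sigma>0$, a task is *$\sigma$-stable* if $|V(x)-V(x')|\le\sigma$ whenever

1. $x$ and $x'$ are possible outcomes of the same timed state and action, or
2. $\varphi(x)=\varphi(x')$.

The second condition is empty when $\varphi$ is injective. The first limits the effect of a single chance event. It does not limit the damage done by a bad action, and it says nothing about whether a particular subgoal stays reachable.

For example, take $\varphi$ to be the identity. Let $d(s)$ be the optimal expected time to hit a target set that cannot be reached within the block, and let $f=-d$. Then $V(s,t)=k-t-d(s)$. Stability says that one slip changes the remaining distance by at most $\sigma$, and the loss counts wasted steps out of $k$.

Lipschitz rewards on a lattice with dynamics $s'=s+u(a)+\xi$ and bounded independent noise $\xi$ are also stable, because Bellman updates preserve the Lipschitz constant. This holds even if the controls cannot counteract the noise.

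**Definition 3 (Minimax loss).** Let
$$\mathrm{Loss}^*(k,N,B):=\sup_{\text{environment}}\ \inf_{\text{low level}}\ \sup_{\text{1-stable task}}\ \inf_{\text{high level of cost}\le B}\ \text{loss},$$
where environments have at most $N$ actions and $|\mathcal G_{\rm AM}(s_0,k)|\le N$.

By scaling, the corresponding quantity for $\sigma$-stable tasks is $\sigma\,\mathrm{Loss}^*$.

### 3.1 Analysis on Deterministic MDPs

The deterministic case follows the argument of [1]. The high level names the subgoal at the end of an optimal trajectory, using about $\log N$ bits. The low level follows any path that is at this subgoal at time $k$. The loss is at most $\sigma$, and it is zero if $\varphi$ is injective. Hence the cost per step vanishes whenever $N$ is subexponential in $k$.

### 3.2 Analysis on Stochastic MDPs

Under noise, the endpoint of an optimal trajectory is not known in advance. Our first theorem shows that the size of the adjacent region still controls the cost.

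**Theorem 1.** There is an absolute constant $C$ with the following property. Suppose that
$$\delta:=\frac{\log n}{\log^2k}\le\frac12,\qquad\text{and put}\qquad \eta:=C\sqrt\delta\,\log\frac1\delta .$$
In any environment, use the low-level policy of Section 4.1. Then for every $\sigma$-stable task and every $B\ge1$, some high-level policy has
$$\text{cost}\le B\,k^{\eta}\log(2|\mathcal A|),\qquad \text{loss}\le\frac{\sigma k^{1+\eta}}{\sqrt B}.$$

*Proof.* See Appendix A.4.

When $\log N=o(\log^2k)$, we have $\eta\to0$. A loss of $\varepsilon\sigma$ per step, for $\varepsilon\le1$, then costs $\varepsilon^{-2}k^{o(1)}\log(2|\mathcal A|)$ bits for the entire block. The next theorem shows that the dependence on $B$ cannot be improved.

**Theorem 2.** For all sufficiently large $k$ and all $1\le B\le k/128$,
$$\mathrm{Loss}^*(k,k^{15},B)\ge\frac{k}{384\sqrt B}.$$

*Proof.* See Appendix A.6.

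In this environment a single subgoal takes $O(\log k)$ bits. Thus one subgoal per block can lose $\Omega(k/\sqrt{\log k})$, however the low level is trained.

The deterministic case suggests that the growth condition in Theorem 1 might be relaxed to subexponential growth. It cannot.

**Theorem 3.** There is an absolute constant $C'$ with the following property. Let $b\ge2$ and $k\ge18b$ be integers, and put
$$D:=\frac{k^{\,1-1/\log_3(3b)}}{36b}.$$
If $\log N\ge C'b^2\log^2k$ and $0\le B\le D-1$, then $\mathrm{Loss}^*(k,N,B)\ge D$.

*Proof.* See Appendix A.7.

Together, the three theorems locate the threshold.

**Corollary 1.** Fix $0<\beta<1$, let $N=N(k)\ge k^{15}$, and let $k\to\infty$.

1. If $\log N=o(\log^2k)$, then $\mathrm{Loss}^*(k,N,k^\beta)=k^{1-\beta/2+o(1)}$.
2. If $\log N/\log^2k\to\infty$, then $\mathrm{Loss}^*(k,N,k^\beta)\ge k^{1-o(1)}$.

The upper bound also extends from one block to a discounted sequence of blocks.

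**Corollary 2.** Let each block earn $\tilde r(s,s')$, with discount $\gamma<1$ per block, and let $V^*$ be the optimal value over all flat policies. Suppose that $N$ bounds every $k$-step adjacent region and that $\delta\le1/2$. Suppose also that, from each $s$, the task $\tilde r(s,\cdot)+\gamma V^*(\cdot)$ is $\sigma$-stable. Then a hierarchy with the cost of Theorem 1 in each block has a value $V^{\rm hier}$ satisfying
$$\|V^*-V^{\rm hier}\|_\infty\le\frac{\sigma k^{1+\eta}}{(1-\gamma)\sqrt B}.$$

*Proofs.* See Appendix A.8.

## 4 HRL with Adjacent Subgoal Sets

### 4.1 The Low-Level Policy

Adjacency defined by expected hitting time excludes subgoals that the noise can irreversibly destroy. Adjacency defined by positive probability admits subgoals that need exponentially unlikely luck. We use an intermediate notion. Put
$$\kappa:=\frac1{8n},\qquad \Lambda:=\ln(8n)>2 .$$

**Definition 4 ($\kappa$-adjacency).** A timed subgoal $g$ is *$\kappa$-adjacent* to $x$ if $t(g)\ge t(x)$ and some policy started at $x$ visits $g$ with probability at least $\kappa$.

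**Definition 5 (Subgoal-set option).** Let $\Gamma$ be a set of timed subgoals. An action is *admissible* at $x$ if it has a possible outcome to which some $g\in\Gamma$ is $\kappa$-adjacent. Put $\tau_\Gamma(x)=0$ if no action is admissible, and otherwise put
$$\tau_\Gamma(x)=1+\max_{a\text{ admissible}}\sum_{x'}P(x'\mid x,a)\,\tau_\Gamma(x').$$
The option $o_\Gamma$ takes a maximizing action, and ends when no action is admissible.

Thus $\tau_\Gamma(x)$ is the expected duration of $o_\Gamma$ from $x$. No policy that uses only admissible actions lasts longer in expectation.

Our low level accepts two kinds of message. It executes a named primitive action once. Given a set $\Gamma$, it runs $o_\Gamma$ until the option ends or another message arrives. This policy does not depend on the task, on $\sigma$, or on $B$.

For the rest of this section, fix a $\sigma$-stable task and write $V(g):=\max\{V(x):\varphi(x)=g\}$. The first lemma says that staying adjacent to valuable subgoals preserves value, even if none of them is ever reached.

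**Lemma 1.** Let $w\ge0$ and $\ell\ge1$. Suppose every $g\in\Gamma$ satisfies $t(g)\le t(z)+\ell$ and $V(g)\ge V(z)-w$. Then the expected waste of $o_\Gamma$ from $z$ is at most $w+3\sigma\sqrt{\ell\Lambda/2}$.

*Proof.* See Appendix A.1.

Along a trajectory from $z$, call $g$ *alive at time $u$* if it is $\kappa$-adjacent to $X_t$ for all $t(z)\le t\le u$.

**Lemma 2.** Run any policy from $z$, with any stopping rule.

1. Let $p$ be the probability that the run reaches time $u$ with some member of $\Gamma$ alive. Then $\tau_\Gamma(z)\ge p\,(u-t(z))$.
2. With probability at least $7/8$, every subgoal $g$ visited by the run is alive at time $t(g)$.

*Proof.* See Appendix A.2.

### 4.2 The High-Level Policy

The high level uses a recursive procedure that steers the agent until it leaves a given set $U$ of timed subgoals. Fix $B\ge1$ and integers $L\ge1$ and $M\ge2$. Put
$$R:=2^L,\qquad v_r:=(450L^2)^r\,\sigma\sqrt{\Lambda/B},\qquad c_r:=(20L)^rBR .$$

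A call $\mathrm{Cross}(U,\ell,i,j)$ at a timed state $x$ is *valid* if the following hold:

- $i$ and $j$ are nonnegative integers;
- $\ell\ge1$ is a power of two with $\ell\le R^i$;
- $|U|<M^j$;
- all times in $U$ lie in $[t(x),t(x)+\ell)$ and are less than $k$.

**Algorithm 1: $\mathrm{Cross}(U,\ell,i,j)$.** The call returns as soon as $\varphi(X_t)\notin U$, interrupting whatever is running. Until then it acts as follows.

1. If $\ell\le BR$, send an optimal primitive action at every step.
2. Otherwise put $v=v_{i+j-1}$, and repeat steps 3–4 from the current timed state $z$.
3. Call $\Gamma\subseteq U$ *good* if $|\Gamma|\le M$, $\tau_\Gamma(z)\ge\ell/(16LR)$, and the expected waste of $o_\Gamma$ from $z$ is at most $432L^2v\,\tau_\Gamma(z)$. If a good set exists, send it and let its option run.
4. If no good set exists, perform the following *doubling run*. For $1\le m\le L$, put
$$\ell_m=2^{m-1}\ell/R,\qquad I_0=[t(z),t(z)+\ell_1),\qquad I_m=[t(z)+\ell_m,\ t(z)+2\ell_m),$$
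$$Y_m=\{g\in U:\ t(g)\in I_m,\ V(g)\ge V(z)-24Lv\ell_m\}.$$
   - *Stage 0.* Call $\mathrm{Cross}(\{g\in U:t(g)\in I_0\},\ell/R,i-1,j)$.
   - *Stages $m=1,\dots,L$.* Let $U_m$ consist of the members of $Y_m$ that are alive at time $t(z)+\ell_m$ along the trajectory from $z$. If $|U_m|\ge M^{j-1}$, abandon the run. Otherwise call $\mathrm{Cross}(U_m,\ell_m,i,j-1)$. If that call returns before time $t(z)+2\ell_m$ with the agent still in $U$, abandon the run.

Each recursive call shrinks either the time span or the bound on the number of subgoals. The main step of the analysis shows that, when no good set exists, a doubling run succeeds with probability at least one half.

**Lemma 3.** A valid call $\mathrm{Cross}(U,\ell,i,j)$ has expected waste at most $v_{i+j}\,\ell$ and sends at most $c_{i+j}$ messages in expectation.

*Proof.* See Appendix A.3.

## 5 Hard Environments

### 5.1 Environment Setup

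In both environments $\varphi$ is the identity and the state includes a clock. The action set contains $Q=4k^2$ *answers*. Tasks are indexed by strings $h\in\{1,\dots,Q\}^k$, and the dynamics do not depend on $h$.

Answering $a$ at time $t$ makes the *claim* $(t,a)$, which is *true* if $a=h_t$. A *quiz of length $\ell$* takes $\ell$ answers and stores one claim. After the $i$-th answer, the new claim replaces the stored one with probability $1/i$. The final stored claim is the *result*. A claim just made therefore has conditional probability $1/\ell$ of becoming the result, or less if the quiz can be cut short.

**Lemma 4.** Fix a low-level policy and, for each $h$, a high-level policy of cost at most $B$. For uniformly random $h$, the number $K$ of true claims satisfies $\mathbb EK\le B+1$.

*Proof.* See Appendix A.5.

Each environment has a fee counter $F$, initially zero, and a penalty $W_h$ defined on all states. The reward of task $h$ is $-W_h$ at time $k$.

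### 5.2 Retry

This environment has an integer parameter $q$ and proceeds in rounds. A round consists of $q$ quizzes of length $q$.

The result of the $i$-th quiz becomes the *challenger*, with weight 1. The *holder*, which survives from the earlier quizzes of the round, has weight $i-1$. While both weights are positive, each step ignores the action and moves one unit of weight in a direction chosen by a fair coin. The claim that ends with weight $i$ is the new holder.

After the last quiz and its contest, the agent spends one step on a choice:

- *Retry:* discard the holder, add $q$ to $F$, and begin another round.
- *Commit:* keep the holder and freeze the state, apart from the clock.

Before a commitment, $W_h$ is $F$ plus the weight on false claims among the holder and challenger. After a commitment, $W_h=F$ if the holder is true and $W_h=F+k$ otherwise.

The contests spread a gamble of size $q$ over unit changes in the penalty, which keeps the tasks stable.

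### 5.3 Nested Retry

This environment has parameters $b\ge2$ and $J\ge1$. Its state contains a stack of running *games* and a *ledger* of claims. Each ledger entry has a numerical threshold and is deleted when $F$ reaches it. The penalty is
$$W_h=\max\big(\{F\}\cup\{\text{thresholds of false claims in the ledger}\}\big).$$

At each step the agent either *pays*, adding 1 to $F$, or plays an answer. An answer advances the innermost game by one move. Its content matters only in a quiz.

A level-$j$ game that starts at fee $F_0$ has *cap* $F_0+(b+1)^j$, or its parent's cap if that is smaller. When $F$ reaches the cap, the game and its subgames *abort* and return nothing. Starting a subgame takes no time. The game $\mathrm{Game}(j,\ell)$ runs as follows.

1. If $j=0$, run a quiz of length $\ell$. Its result is the *candidate*.
2. If $j\ge1$, first run $\mathrm{Game}(j-1,\ell)$, called the *probe*. If the probe returns a claim, that claim is the candidate.
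3. If the probe aborts, the game *expands*. It runs $2b$ copies of $\mathrm{Game}(j-1,\ell/b)$ in sequence. One move then draws the candidate uniformly from the claims they returned.
4. One further move returns the candidate to the parent. Its ledger entry is created or updated, with threshold equal to the parent's cap.

The environment runs $\mathrm{Game}(J,b^J)$. When this top game returns or aborts, the state freezes, apart from the clock.

If a child aborts while its level-$j$ parent survives, the child has consumed exactly $(b+1)^{j-1}$ in fees. So in a game that reaches its draw, fewer than $b$ of the $2b$ copies have aborted. **Every draw is therefore among more than $b$ claims.**

The probe keeps the state space small. A game can store many claims only after the agent has paid fees, and fees erase older entries.

## 6 Related Work

The adjacent region and the problem of reducing the high-level action space without losing optimality come from Zhang et al. [1]. Nachum et al. [4] compare a hierarchy with the best choice among all $k$-step behaviors, and we use the same benchmark. Their guarantee assumes that some goal approximately reproduces the state distributions of each behavior. It does not bound the number of goals required.

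Macro-actions and subproblem policies can be indexed by value profiles on exit states [5, 6]. A grid of such profiles is in general exponentially large in the number of exits. Other guarantees use nearly deterministic navigation [7] or structural assumptions on subgoal regions [8]. Recent work characterizes goal representations that suffice for action selection [9, 10], and [10] notes the optimistic bias of hindsight-labelled options under noise. Theorem 1 instead needs only a stable task and a slowly growing adjacent region.

Fox et al. [11] study a high level that gives a hint and pays an information cost for overriding the low level. Harb et al. [12] charge for high-level decisions. Kobus and Gündüz [13] study communication from a controller to remote actors. We are not aware of an earlier minimax bound that relates the total number of bits to the growth of the adjacent region.

Our proofs use several established ideas. Staying inside a region for as long as possible is a viability objective [14]. Lemma 1 is in the spirit of the Varopoulos–Carne bound, which relates transition probabilities to distances [15]. Lemma 3 combines random hitting sets [16] with the shrinking of a candidate set, as in the halving algorithm [17]. The quizzes use reservoir sampling [18], and checking many answers through one stored claim is inspired by space-bounded interactive proofs [19].

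## 7 Conclusion

For stable endpoint tasks with known dynamics and $\log N=o(\log^2k)$, sets of adjacent subgoals give loss $\sigma k^{1+o(1)}/\sqrt B$ from $B=k^\beta$ bits. This exponent is optimal in the worst case once $N\ge k^{15}$. When $\log N$ grows faster than $\log^2k$, no hierarchy guarantees a polynomial saving in both bits and loss.

These results concern what a hierarchy can express. We give no sample-complexity bound and no efficient method for finding good sets. The factor $k^\eta$ is large at practical block lengths, and the high level must be allowed to interrupt. Our lower bounds use polynomially many actions. The exact exponent at $\log N=\Theta(\log^2k)$ remains open.

## Appendix A: Proofs of Theorems

For a $\sigma$-stable task, each increment of the martingale $Z$ in (1) lies in an interval of length $\sigma$, given the past and the current action. So if $T\le t(z)+\ell$, then for every $y\ge0$,
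$$\Pr(Z_T\ge y)\le e^{-2y^2/(\sigma^2\ell)},\qquad \mathbb E|Z_T|\le\frac\sigma2\sqrt\ell . \tag{2}$$
The first bound is the Azuma–Hoeffding inequality [20]. The second holds because each conditional variance is at most $\sigma^2/4$.

### A.1 Proof of Lemma 1

If the option takes no step, its waste is zero. Otherwise let $X_T$ be its final state. The last action was admissible, so it has a possible outcome $x'$ to which some $g\in\Gamma$ is $\kappa$-adjacent.

From $x'$, some policy visits $g$ within $\ell$ steps with probability at least $\kappa$. By stability, the state then has value at least $V(g)-\sigma$. Waste is nonnegative, so (1) gives $Z_{t(g)}\ge V(g)-\sigma-V(x')$ on this event. Hence (2) implies
$$V(x')\ge V(g)-\sigma-\sigma\sqrt{\ell\Lambda/2}.$$

Since $X_T$ and $x'$ are outcomes of the same action, $V(X_T)\ge V(x')-\sigma$. As $\ell\Lambda/2\ge1$, we get
$$V(z)-V(X_T)\le w+3\sigma\sqrt{\ell\Lambda/2}$$
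on every trajectory. Taking expectations in (1) completes the proof. ∎

### A.2 Proof of Lemma 2

For part 1, stop the given policy just before its first inadmissible action. The stopped policy has expected duration at most $\tau_\Gamma(z)$. If some $g\in\Gamma$ is alive at time $u$, then every action before time $u$ was admissible, as witnessed by its actual outcome. So the stopped policy lasts at least $u-t(z)$ steps with probability at least $p$.

For part 2, fix $g$. At the first time $t\le t(g)$ at which $g$ is not $\kappa$-adjacent to $X_t$, the conditional probability of visiting $g$ is below $\kappa$. A union bound over all $g$ gives $n\kappa=1/8$. ∎

### A.3 Proof of Lemma 3

We use induction on $r=i+j$. If $U$ is empty, the call returns immediately. If $\ell\le BR$, it has no waste and sends at most $BR$ messages.

Otherwise $i\ge2$ and $j\ge1$. All recursive calls are then valid and have index sum $r-1$. Write $v=v_{r-1}$. Since $\ell_m\ge\ell/R>B$,
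$$\sigma\sqrt{\ell_m\Lambda}\le v_0\ell_m\le v\ell_m . \tag{3}$$

**Step 1: a doubling run leaves $U$ with probability at least $1/2$.** Consider a run from $z$, so that no good set exists at $z$. A run that completes all its stages reaches time $t(z)+\ell$ and is therefore outside $U$. It suffices to bound the probability that the run is abandoned. Abandonment at stage $m$ implies one of the following:

- (a) $|U_m|\ge M^{j-1}$.
- (b) The stage ends at a subgoal in $Y_m\setminus U_m$.
- (c) The stage ends at a subgoal of $U\setminus Y_m$ whose time lies in $I_m$.

*Case (a).* Suppose this occurs at stage $m$ with probability greater than $1/(8L)$. The set $Y_m$ is determined by $z$. Draw $M$ independent uniform samples from it, independently of the run.

On event (a), $|U_m|\ge M^{j-1}>|Y_m|/M$. The sample therefore meets $U_m$ with conditional probability at least $1-(1-1/M)^M\ge1/2$. By averaging, there is a fixed $\Gamma\subseteq Y_m$ with $|\Gamma|\le M$ that has a member alive at time $t(z)+\ell_m$ with probability at least $1/(16L)$.

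The doubling run induces a policy in the MDP, so Lemma 2 gives
$$\tau_\Gamma(z)\ge\frac{\ell_m}{16L}\ge\frac{\ell}{16LR}.$$
Apply Lemma 1 with time span $2\ell_m$. By (3), the expected waste of $o_\Gamma$ is at most
$$24Lv\ell_m+3\sigma\sqrt{\ell_m\Lambda}\le27Lv\ell_m\le432L^2v\,\tau_\Gamma(z).$$
Thus $\Gamma$ is good, a contradiction. Summing over the stages, case (a) has probability at most $1/8$.

*Case (b).* Here the run visits a subgoal that is no longer alive. By Lemma 2, this has probability at most $1/8$ over the whole run.

*Case (c).* Let $T$ be the time at which stage $m$ ends, or the time at which the run ends if that is earlier. The intervals $I_0,\dots,I_m$ have total length $2\ell_m$. By induction, the expected waste up to $T$ is at most $2v\ell_m$. Equations (1)–(3) give
$$\mathbb E\big(V(z)-V(X_T)\big)_+\le2v\ell_m+\frac\sigma2\sqrt{2\ell_m}\le3v\ell_m .$$
In case (c), $V(X_T)\le V(\varphi(X_T))<V(z)-24Lv\ell_m$. By Markov's inequality, this has probability at most $1/(8L)$ at stage $m$, and at most $1/8$ over all stages.

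The run is therefore abandoned with probability at most $3/8$.

**Step 2: the total for doubling runs.** Each pass through steps 3–4 of the algorithm takes at least one time step, so the call terminates. By Step 1, it starts at most two doubling runs in expectation. By induction, each run has conditional expected waste at most $v\ell$ and sends at most $(L+1)c_{r-1}$ messages in conditional expectation.

**Step 3: the total for good sets.** Consider the options sent in step 3 of this call, excluding those sent by recursive calls. Only the last can be interrupted. For the analysis, let it run to completion, which can only increase the waste.

These options occupy disjoint time intervals. Since their sets lie in $U$, they all end within $\ell$ steps of the start of the call. Each has conditional expected duration $\tau_\Gamma(z)$, so
$$\mathbb E\sum\tau_\Gamma(z)\le\ell .$$
By the definition of a good set, their expected number is at most $16LR$ and their expected total waste is at most $432L^2v\ell$.

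Combining Steps 2 and 3, the expected waste is at most $(432L^2+2)v\ell\le v_r\ell$. Since $c_{r-1}\ge R$, the expected number of messages is at most
$$16LR+2(L+1)c_{r-1}\le20Lc_{r-1}=c_r .\qquad∎$$

### A.4 Proof of Theorem 1

Let $U$ contain all timed subgoals with time less than $k$, so that $|U|<n$. Let $\ell$ be the power of two with $k\le\ell<2k$. Put $H=\sqrt{\log n}=\sqrt\delta\log k\ge1$, and choose
$$L=\lceil\delta^{-1/2}\rceil,\qquad M=2^{\lceil H\rceil},\qquad i=j=\lceil H\rceil .$$
Then $M^j\ge n$. Also $R^i$ is a power of two that is at least $k$, so $R^i\ge\ell$. The call $\mathrm{Cross}(U,\ell,i,j)$ at $x_0$ is therefore valid, and it runs until time $k$.

Let $r=i+j\le4H$. By Lemma 3, the loss is at most
$$2k\,(450L^2)^r\,\sigma\sqrt{\Lambda/B},$$
and the expected number of messages is at most $(20L)^rBR$. Each message needs at most $1+\lceil\log|\mathcal A|\rceil+M\lceil\log n\rceil$ bits.

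Since $n\ge k$, we have $\delta\log k\ge1$, and hence $L\le2\delta^{-1/2}\le2H$. It follows that $R$, $M$, $\Lambda$ and $\log n$ are all $2^{O(H)}$. Finally,
$$(450L^2)^r\le(1800/\delta)^{4H}=2^{O(H\log(1/\delta))}.$$
As $2^H=k^{\sqrt\delta}$ and $\log(1/\delta)\ge1$, both bounds follow for a sufficiently large absolute constant $C$. ∎

### A.5 Proof of Lemma 4

Fix the random seeds of the environment and the low level, including the shared seed. They are independent of $h$.

Record the communication as the ordered list of bits sent, each with its time. There are at most $(2k)^m$ such lists with $m$ bits. Given the seeds, each list determines the whole action sequence, because neither the dynamics nor the low level depends on $h$.

A fixed action sequence agrees with a uniform $h$ in at least $y$ positions with probability at most $(k/Q)^y=(4k)^{-y}$. So for each integer $y\ge1$,
$$\Pr(K\ge\text{bits sent}+y)\le\sum_{m\ge0}(2k)^m(4k)^{-m-y}=2(4k)^{-y}.$$
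Summing over $y$ gives $\mathbb E(K-\text{bits sent})_+\le1$. ∎

### A.6 Proof of Theorem 2

Use Retry with $q=\lceil2\sqrt{B+1}\rceil$. Then $3\le q\le4\sqrt B$ and $8q^2\le k$.

**Size.** A state consists of five counters, one of four phases, and at most three claims. The counters are the time, the fee, the quiz number, the position in the quiz, and the holder's weight. Each is at most $k$. There are at most $4(k+1)^5(4k^3+1)^3$ states, which is at most $k^{15}$ for large $k$. The choice between retrying and committing is made with the same $Q$ actions.

**Stability.** Under every policy, $W_h$ is a submartingale. Contest steps preserve its expectation, and no other step decreases it. Hence $V\le-W_h$.

Now consider the policy that answers correctly and commits exactly when the holder is true. Its retries and commitments leave $W_h$ unchanged. The only step that can raise the expectation of $W_h$ is the completion of a quiz already in progress, which adds at most 1. Therefore
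$$-W_h-1\le V\le-W_h ,\qquad V(x_0)=0 .$$
Two outcomes of one action differ in $W_h$ by at most 2, so every task is 3-stable.

**Loss.** Fix a low level and high-level policies of cost at most $B$, and draw $h$ uniformly.

A claim just made has conditional probability at most $1/q$ of being the result of its quiz. Its weight is then a martingale that starts at 1 and ends the round at $0$ or $q$. So the claim has conditional probability at most $1/q^2$ of being the final holder of its round. By Lemma 4, the probability that some round ends with a true holder is at most $(B+1)/q^2\le1/4$.

The length of a round does not depend on the answers. A fair contest between weights $1$ and $i-1$ has expected length $i-1$. A round therefore has expected length
$$q^2+q(q-1)/2+1\le2q^2 .$$
Put $m=\lfloor k/(8q^2)\rfloor\ge k/(16q^2)$, and sample the coins of the first $m$ rounds in advance. By Markov's inequality, these rounds fit into $k$ steps with probability at least $3/4$.

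With probability at least $1/2$, the rounds fit and no round ends with a true holder. The agent then either commits to a false claim or retries $m$ times. In both cases the final penalty is at least $mq$. The average loss is thus at least
$$\frac{mq}2\ge\frac k{32q}\ge\frac k{128\sqrt B}.$$
This holds for every choice of high-level policies, so some task has at least this loss under every high level of cost at most $B$. Dividing the rewards by 3 makes the tasks 1-stable and proves the theorem. ∎

### A.7 Proof of Theorem 3

Use Nested Retry with the largest $J$ such that $6(3b)^J\le k$. Then $1\le J\le\log k$. Moreover $(3b)^J>k/(18b)$ and $3^J\le k^{1/\log_3(3b)}$, so
$$b^J\ge2D . \tag{4}$$

**Duration.** By induction, $\mathrm{Game}(j,\ell)$ takes at most $3^j\ell$ quiz answers, because
$$3^{j-1}\ell+2b\cdot3^{j-1}\ell/b=3^j\ell .$$
There are at most $\sum_{i\le J}(2b+1)^i\le2(3b)^J$ games, each with at most two other moves. There are at most $(b+1)^J$ payments. Under every policy, the top game therefore ends within $6(3b)^J\le k$ steps.

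**Size.** Assign each ledger entry to the last game to which its claim was returned. The threshold is that game's cap, so the cap exceeds the current fee $F$.

Suppose the claim came from the game's probe. Then it is the game's candidate and has not been passed on. The game is either the innermost running game or the finished top game, so there is at most one such entry. Every other entry belongs to an expanded game, and each expanded game has at most $2b$ entries.

Fix a level $j\ge1$, and consider the expanded level-$j$ games, running or finished, whose caps exceed $F$. Each started at a fee greater than $F-(b+1)^j$. Each paid $(b+1)^{j-1}$ during its probe. These games occupy disjoint time intervals, so there are at most $b$ of them.

The ledger thus has at most $2b^2J+1$ entries. The stack has at most $J+1$ frames, each holding $O(b)$ counters and claims. Every counter, claim and threshold takes $O(\log k)$ bits. Hence there are $2^{O(b^2\log^2k)}$ states, and there are $Q+1$ actions. Both numbers are at most $N$ if $C'$ is large enough.

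**Stability.** The penalty $W_h$ never decreases along a trajectory. Indeed, fees and thresholds only increase, and an entry is deleted only when $F$ reaches its threshold. Hence $V\le-W_h$.

From an unfrozen state with penalty $w$, the agent can pay until $F=w+1$ or the top game aborts. This deletes every false ledger entry and aborts every running game to which such a claim was returned. It also aborts any level-0 game that was in progress. The agent then answers correctly and never pays again, so its final penalty is at most $w+1$. In a frozen state the penalty is constant. Therefore
$$-W_h-1\le V\le-W_h .$$

Chance only selects stored claims and candidates. It changes neither $F$ nor the ledger in the step in which it acts. All outcomes of an action thus have the same $W_h$, and every task is 1-stable. Correct play from the start gives $V(x_0)=0$.

**Loss.** Fix a low level and high-level policies of cost at most $B$, and draw $h$ uniformly. Consider the fixed tree of all games that might be started. For a node $G=\mathrm{Game}(j,\ell)$, let $K_G$ count the true claims made inside it, with $K_G=0$ if it is never started. We claim that
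$$\Pr(G\text{ returns a true claim})\le\frac{\mathbb EK_G}{\ell}. \tag{5}$$

For $j=0$, each claim becomes the result with conditional probability at most $1/\ell$, which gives (5).

For $j\ge1$, let $G_0$ be the probe and let $G_1,\dots,G_{2b}$ be the other children. Every draw is among more than $b$ claims. By induction, the probability in (5) is at most
$$\frac{\mathbb EK_{G_0}}{\ell}+\frac1b\sum_{i=1}^{2b}\frac{\mathbb EK_{G_i}}{\ell/b}=\frac{\mathbb EK_G}{\ell}.$$

By (4), (5) and Lemma 4, the top game returns a true claim with probability at most $(B+1)/b^J\le1/2$. Otherwise there are two possibilities. Either it aborts with $F=(b+1)^J$, or it returns a false claim whose ledger threshold is $(b+1)^J$. The average loss is therefore at least $(b+1)^J/2\ge D$. As in Appendix A.6, some task has at least this loss under every high level of cost at most $B$. ∎

### A.8 Proofs of the Corollaries

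*Corollary 1.* In part 1, $\delta\to0$, so $\eta\to0$. Apply Theorem 1 with
$$B=\frac{k^{\beta-\eta}}{\log(2N)}=k^{\beta-o(1)} .$$
The cost is at most $k^\beta$ and the loss is at most $k^{1-\beta/2+o(1)}$. Theorem 2 gives the matching lower bound.

In part 2, fix any $b\ge2$ with $1-1/\log_3(3b)>\beta$. Theorem 3 applies for all large $k$, and gives
$$\liminf_{k\to\infty}\frac{\log\mathrm{Loss}^*(k,N,k^\beta)}{\log k}\ge1-\frac1{\log_3(3b)} .$$
Letting $b\to\infty$ proves the claim. ∎

*Corollary 2.* In a block that starts at $s$, use Theorem 1 for the task $\tilde r(s,\cdot)+\gamma V^*(\cdot)$. The optimal value of this task is $V^*(s)$. Hence
$$V^*(s)-V^{\rm hier}(s)\le\frac{\sigma k^{1+\eta}}{\sqrt B}+\gamma\|V^*-V^{\rm hier}\|_\infty .$$
Taking the maximum over $s$ and rearranging gives the bound. ∎
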